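# The cost of an unknown graph ordering in Gaussian Bayesian network comparisons: minimax rates up to a logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem considered is to test whether $K$ centered Gaussian Bayesian networks on $p$ nodes are identical, meaning that they have the same edge coefficients under some common graph ordering. Noise variances may differ between populations. Each population supplies $n\ge C(p+\log K)$ observations, and separation from the null hypothesis is measured by total Kullback–Leibler divergence. The minimax separation is shown to be of order $p\sqrt K/n$ when the ordering is known. When it is unknown, the minimax separation is within a factor $O(\sqrt{\log p})$ of $p\sqrt{p+K}/n$. No sparsity, faithfulness or eigenvalue condition is needed. For two populations at a fixed separation, an unknown ordering therefore raises the required sample size from $p$ to $p^{3/2}$, up to logarithms. For two populations whose covariance eigenvalues lie in a known fixed range, a polynomial-time test attains the same rate up to logarithms.

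**Keywords:** Differential Gaussian Bayesian network; Ordering; Minimax testing; Analysis of variance; Information percolation; Feedback arc set

## 1. Introduction

### 1.1. A question from epigenetic epidemiology

Zhang et al. (2021) asked whether DNA methylation sites act together differently in subjects who were and were not exposed to smoke in utero. They described each population by a Gaussian Bayesian network. Two networks count as identical when they share their edges and coefficients, while each population keeps its own noise variances. The graph ordering is common to the populations but unknown.

They proposed a Bayesian test and gave a consistency proposition for it. That proposition is conditional on an ordering, assumes $O(p)$ edges, and requires $\log n/p\to\infty$, so the sample size is more than exponential in $p$. They also called for an analysis-of-variance test of more than two networks, and anticipated that computation would be an obstacle.

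This leaves three questions. How many subjects does a network comparison need? How much of that is due to the unknown ordering? Can a search over orderings be avoided?

### 1.2. Literature review

Canonne et al. (2017), Daskalakis and Pan (2017) and Canonne et al. (2026) test whether two discrete Bayesian networks have the same distribution. For testing a Gaussian covariance matrix against the identity, Cai and Ma (2013) found the squared separation $p/n$. The null hypothesis studied here is larger than equality of distributions. It is a union of $p!$ models, in each of which the populations can be far apart. With a known ordering, it reduces to a sequence of comparisons of regressions, of the kind studied by James (1954) and, in high dimension, by Charbonnier et al. (2015).

Other work concerns estimation. Wang et al. (2018), Ghoshal et al. (2019) and Bystrova and Devijver (2026) estimate the graph of changed edges, under faithfulness-type, variance or incoherence conditions. Chang and Taskin (2026) learn a common ordering from several populations. Rothenhäusler et al. (2015) and Ghassami et al. (2017) assume that the coefficients are shared, and use changes in the noise to identify them. Strieder and Drton (2023) construct tests over a union of orderings in an equal-variance model. Lower bounds for testing acyclicity are known in noiseless query models (Bender and Ron, 2002; Czumaj et al., 2026). None of these works gives a minimax rate for the hypothesis of Zhang et al.

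We determine that rate up to a logarithmic factor, for any number of Gaussian populations with $n\ge C(p+\log K)$ observations each. Up to this factor, not knowing the ordering costs as much as adding $p$ populations. The lower bound is the main step. We embed the problem of testing a noisy matrix for acyclicity into network comparison, and then hide many cycles using the information-percolation inequality of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

Section 2 gives the model, the tests and the theorems. Section 3 describes the networks that are hardest to compare, and Section 4 discusses limitations. Proofs are in Appendices I–IV.

## 2. Methodology

Throughout, $p,K\ge2$. The letters $c,C$ denote positive constants that may change from line to line, and are absolute unless a dependence is indicated. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.

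### 2.1. The model

We observe independent $n\times p$ matrices $X^{(1)},\dots,X^{(K)}$. The rows of $X^{(k)}$ are independent $N(0,\Sigma_k)$, where $\Sigma_k$ is any positive definite matrix. Given an ordering $O$, label the nodes $1,\dots,p$ along it. The columns then have a unique representation
$$X_j^{(k)}=X_{<j}^{(k)}\beta_{jk}+\sigma_{jk}\epsilon_{jk},\qquad \epsilon_{jk}\sim N(0,I_n)\ \text{independent}.\tag{1}$$
The networks are *identical under $O$* if $\beta_{j1}=\dots=\beta_{jK}$ for every $j$.

Let $\mathcal S$ be a nonempty set of candidate orderings. The null hypothesis $H_0(\mathcal S)$ is that the networks are identical under some $O\in\mathcal S$. The ordering is *known* if $|\mathcal S|=1$, and *unknown* if $\mathcal S$ contains all $p!$ orderings.

Networks that differ greatly under one ordering can be identical under another, as Section 3 shows. Separation must therefore be measured from the whole null hypothesis. Let $\Delta_O$ be the infimum of $\sum_k\mathrm{KL}\{N(0,\Sigma_k)\,\|\,N(0,\Gamma_k)\}$ over all $(\Gamma_1,\dots,\Gamma_K)$ identical under $O$. Write $\Sigma_{jk}$ for the submatrix of $\Sigma_k$ on the predecessors of $j$. Applying the chain rule and minimizing over the noise variances gives
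$$\Delta_O=\frac12\sum_{j=2}^p\min_\beta\sum_{k=1}^K\log\Big\{1+\frac{(\beta-\beta_{jk})^T\Sigma_{jk}(\beta-\beta_{jk})}{\sigma_{jk}^2}\Big\}.\tag{2}$$
Put $\Delta_{\mathcal S}=\min_{O\in\mathcal S}\Delta_O$, and write $\Delta$ for the minimum over all orderings.

The *minimax separation* $\rho(\mathcal S)$ is the infimum of those $\rho$ for which some test satisfies
$$\sup_{H_0(\mathcal S)}P(\text{reject})+\sup_{\Delta_{\mathcal S}\ge\rho}P(\text{accept})\le\tfrac13 .$$

### 2.2. Identical networks and acyclic matrices

For a nonnegative square matrix $N$, regard $N_{ji}$ as the weight of the arc $i\to j$. Let $b_O(N)$ be the total weight of the arcs that point backward in $O$. The minimum feedback arc set weight is $\mathrm{fas}(N)=\min_O b_O(N)$.

**Proposition 1.** *Assume 1) $K=2$, and 2) the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1/\kappa,\kappa]$. Let $M=\Sigma_2\Sigma_1^{-1}$. Then, for every ordering $O$,*
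$$c_\kappa\, b_O(M\circ M)\le\Delta_O\le C_\kappa\, b_O(M\circ M).$$

The proof is in Appendix I. In particular, two networks are identical under some ordering exactly when the off-diagonal support of $\Sigma_2\Sigma_1^{-1}$ has no directed cycle.

### 2.3. The tests and their optimality

#### 2.3.1. An analysis-of-variance test

Let $W_k=X^{(k)T}X^{(k)}$. For an ordering $O$, let $W_{jk}$ be its submatrix on the predecessors of $j$, and put $s_j=j-1$ and $\nu_j=n-s_j$. Let $\hat\beta_{jk}$ be the least squares estimate in (1), and let $\hat\sigma_{jk}^2$ be the residual sum of squares divided by $\nu_j$. Define
$$T_O=\sum_{j=2}^p\min_\beta\sum_{k=1}^K\frac{(\hat\beta_{jk}-\beta)^TW_{jk}(\hat\beta_{jk}-\beta)}{\hat\sigma_{jk}^2}.$$
Each summand is a weighted homogeneity statistic of the type used by James (1954). Put
$$m=\sum_{j=2}^ps_j\Big(\frac{K\nu_j}{\nu_j-2}-1\Big),\qquad \lambda(\mathcal S)=p\sqrt K+\sqrt{p(p+K)\log|\mathcal S|}.$$

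**Theorem 1.** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Assume $n\ge C_\alpha(p+\log K)$, and reject $H_0(\mathcal S)$ when*
$$\min_{O\in\mathcal S}T_O>m+C_\alpha\lambda(\mathcal S).$$
*Then the test has level $\alpha$, and its power is at least $1-\alpha$ whenever $n\Delta_{\mathcal S}\ge6C_\alpha\lambda(\mathcal S)$.*

The proof is in Appendix II. A direct union bound over orderings would multiply the fluctuation $p\sqrt K$ of $T_O$ by $\sqrt{\log|\mathcal S|}$. The proof avoids this by showing that, for large $K$, most of the fluctuation is the same random variable for every ordering.

#### 2.3.2. Limits on every test

**Theorem 2.** *Assume $n\ge C(p+\log K)$. Then*

*(a) $\rho(\mathcal S)\ge c\,p\sqrt K/n$ for every $\mathcal S$;*

*(b) $\rho(\mathcal S)\ge c\,p^{3/2}/(n\sqrt{\log p})$ when the ordering is unknown.*

*Both bounds remain true if all covariance eigenvalues are restricted to $[1/32,32]$. For large $p$, (b) remains true if the populations are in addition required to be Markov to one common DAG of in-degree at most $\sqrt p$.*

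The proof is in Appendix III. The theorem applies to all decision rules, including those based on posterior probabilities. Together with Theorem 1 at $\alpha=1/6$, it gives the main result.

**Corollary.** *Assume $n\ge C(p+\log K)$. Then*
$$c\,\frac{p\sqrt K}{n}\le\rho_{\rm known}\le C\,\frac{p\sqrt K}{n},$$
$$\frac{c}{\sqrt{\log p}}\,\frac{p\sqrt{p+K}}{n}\le\rho_{\rm unknown}\le C\sqrt{\log p}\;\frac{p\sqrt{p+K}}{n}.$$

#### 2.3.3. Testing in polynomial time

Each term of $T_O$ depends only on a node and its set of predecessors. The minimum over all orderings can therefore be found by dynamic programming over $2^p$ subsets, as in Silander and Myllymäki (2006). For two well-conditioned populations, exponential time is unnecessary.

**Theorem 3.** *Assume 1) $K=2$ and the ordering is unknown, 2) the eigenvalues of $\Sigma_1,\Sigma_2$ lie in $[1/\kappa,\kappa]$ for a known constant $\kappa$, and 3) $n\ge C_\kappa p$. Then there is a test, computable in time polynomial in $n$ and $p$, that has level $1/6$ and has power at least $5/6$ whenever*
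$$n\Delta\ge C_\kappa\,p^{3/2}(\log p)^3 .$$

The test estimates $M\circ M$ and approximates its minimum feedback arc set. It is specified and analyzed in Appendix IV. By Theorem 2, its rate is optimal up to logarithms when $\kappa\ge32$.

## 3. The Hardest Comparisons

Let $q=\lfloor p/2\rfloor$, and let $\Theta$ be a $q\times q$ matrix with zero diagonal. For $d\in\{1,2\}$, define a population of *type $d$* by
$$U=e+e',\qquad V=\Theta U+e',\qquad e\sim N(0,I_q),\quad e'\sim N(0,dI_q),\tag{3}$$
with $e$ and $e'$ independent. If $p$ is odd, append an independent standard normal node. With $a_d=d/(1+d)$,
$$U\sim N\{0,(1+d)I\},\qquad V\mid U\sim N\{(\Theta+a_dI)U,\ a_dI\}.\tag{4}$$
When $U$ is ordered before $V$, the two types have the same graph, and $q$ of their coefficients differ by $1/6$. Whether another ordering removes this difference depends on the cycles of $\Theta$.

**Proposition 2.** *If the support of $\Theta$ is acyclic, the two types are identical under some ordering. If $\|\Theta\|\le1$, their covariance eigenvalues lie in $[1/32,32]$, and the pair satisfies $\Delta\ge c\,\mathrm{fas}(\Theta\circ\Theta)$.*

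The proof is in Appendix I. To use the proposition, we need a cyclic $\Theta$ that is statistically indistinguishable from an acyclic one.

The construction arranges the indices in two hidden strands, each with about $\log q$ layers. Joining the end of the first strand to the start of the second gives an acyclic graph. Joining it to its own start gives a cyclic one. The data cannot tell these apart, because information about strand membership decays geometrically along the layers. The cyclic strand is in turn indistinguishable from a random directed graph, in which every ordering leaves a constant fraction of the arcs pointing backward.

## 4. Summary and Discussion

For two arbitrary Gaussian networks at a fixed separation, the required sample size is of order $p$ with a known ordering. With an unknown ordering it is $p^{3/2}$, up to logarithms. Both are smaller than the order $p^2$ needed to estimate a dense network to fixed Kullback–Leibler accuracy. With $K\ge p$ populations, the unknown ordering costs at most a factor of order $\sqrt{\log p}$. Theorem 1 also covers partial knowledge of the ordering through $\mathcal S$, although we do not claim that it is sharp for every such set.

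A factor of order $\log p$ remains between the bounds for an unknown ordering. The polynomial-time result is limited to two well-conditioned populations. We have assumed zero means and equal sample sizes. The constants in the thresholds are not optimized, and no numerical study is reported, so applications would need a sharper calibration. We have not shown that the posterior of Zhang et al. (2021) attains these rates.

## Appendix I. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Label the nodes along $O$, and let $B_k$ be the strictly lower triangular matrix with rows $\beta_{jk}^T$. The eigenvalue bounds give $\sigma_{jk}^2\in[1/\kappa,\kappa]$ and $\|\beta_{jk}\|\le\kappa$.

Put $\delta_j=\|\beta_{j1}-\beta_{j2}\|^2\le4\kappa^2$. Every $\beta$ is at squared distance at least $\delta_j/4$ from one of $\beta_{j1},\beta_{j2}$. So node $j$ contributes at least
$$\tfrac12\log\{1+\delta_j/(4\kappa^2)\}\ge\delta_j/(16\kappa^2)$$
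to (2). Taking $\beta=\beta_{j1}$ shows that it contributes at most $\kappa^2\delta_j/2$. Thus $\Delta_O$ is comparable to $\|B_2-B_1\|_F^2$, with constants depending only on $\kappa$.

Write $\Sigma_k=A_kD_kA_k^T$, where $A_k=(I-B_k)^{-1}$ and $D_k=\mathrm{diag}(\sigma_{jk}^2)$. The matrices $A_k,D_k$ and their inverses have norm at most $\kappa$. We have $M=PG^TQ$, where
$$P=A_2D_2,\qquad Q=D_1^{-1}A_1^{-1},\qquad G=A_1^{-1}A_2=I+(B_2-B_1)A_2 .$$

Let $\mathcal U$ extract the strictly upper triangular part of a matrix. Since $P$ and $Q$ are lower triangular,
$$\mathcal U(M)=\mathcal U\{P\,\mathcal U(G^T)\,Q\},\qquad \mathcal U(G^T)=\mathcal U\{P^{-1}\mathcal U(M)Q^{-1}\}.$$
Hence $b_O(M\circ M)=\|\mathcal U(M)\|_F^2$ is comparable to $\|\mathcal U(G^T)\|_F^2=\|(B_2-B_1)A_2\|_F^2$, and so to $\|B_2-B_1\|_F^2$. □

**Proof of Proposition 2.** If $\Theta$ is acyclic, relabel the indices so that it is strictly lower triangular. Under the ordering $V_1,U_1,V_2,U_2,\dots$, equation (3) reads
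$$V_j=\sum_{i<j}\Theta_{ji}U_i+e'_j,\qquad U_j=V_j-\sum_{i<j}\Theta_{ji}U_i+e_j .$$
These coefficients do not depend on $d$.

For general $\Theta$, the covariance matrix of type $d$ is $A\,\mathrm{diag}(I,dI)A^T$, where
$$A=\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}\begin{pmatrix}I&I\\0&I\end{pmatrix}.$$
If $\|\Theta\|\le1$, then $\|A\|,\|A^{-1}\|\le4$, which gives the eigenvalue bounds. Moreover,
$$M=A\,\mathrm{diag}(I,2I)A^{-1}=I+\begin{pmatrix}I\\ I+\Theta\end{pmatrix}\begin{pmatrix}-\Theta&I\end{pmatrix}$$
has the principal submatrix $I-\Theta$. So $\mathrm{fas}(M\circ M)\ge\mathrm{fas}(\Theta\circ\Theta)$, and Proposition 1 applies. □

## Appendix II. Proof of Theorem 1

We use three standard facts here and below (Vershynin, 2018).

- **(F1)** For $h\ge q$, the singular values of an $h\times q$ standard Gaussian matrix lie between $\sqrt h-\sqrt q-t$ and $\sqrt h+\sqrt q+t$. Each bound fails with probability at most $e^{-t^2/2}$.
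- **(F2)** An $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $at$ with probability at most $2e^{-t^2/2}$. Also, $E\exp\{c(\sqrt{\chi_d^2}-\sqrt d)^2\}\le2$ for all $d$.
- **(F3)** If the terms of an adapted sequence have conditional log moment generating functions at most $Ca_jy^2$ for $|y|\le c$, their sum is at most $C\{(t\sum a_j)^{1/2}+t\}$ in absolute value, with probability at least $1-2e^{-t}$. For $\chi_1^2-1$, that function is at most $2y^2$ when $|y|\le1/4$.

Let $\mathcal E$ be the event that $\frac34n\Sigma_k\preceq W_k\preceq\frac54n\Sigma_k$ for all $k$. By (F1), $P(\mathcal E^c)\le\alpha/3$ when $C_\alpha$ is large. We may assume $n\ge\max(4p,16)$. Fix an ordering $O$ and a number $t\ge1$.

**1. Decomposition.** Define
$$z_{jk}=\frac{W_{jk}^{1/2}(\hat\beta_{jk}-\beta_{jk})}{\sigma_{jk}},\qquad v_{jk}=\|z_{jk}\|^2,\qquad x_{jk}=\frac{\hat\sigma_{jk}^2}{\sigma_{jk}^2},$$
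and put $u_{jk}=\nu_jx_{jk}$, $r_{jk}=1/x_{jk}$ and $v_{1k}=0$.

Given the earlier columns, $z_{jk}\sim N(0,I_{s_j})$ and $u_{jk}\sim\chi^2_{\nu_j}$, independently of each other and across $k$. These laws do not depend on the earlier columns. Hence all the $u_{jk}$ and $v_{jk}$ are independent, and their joint law is the same for every $O$.

A residual sum of squares is a minimum of a quadratic form in $W_k$. Therefore, on $\mathcal E$, every $x_{jk}$ lies in $[1/2,2]$, for every ordering.

Stack the $z_{jk}$ over $k$ into $z_j$, and the vectors $W_{jk}^{1/2}\beta_{jk}/\sigma_{jk}$ into $\mu_j$. Let $R_j$ be block diagonal with blocks $r_{jk}I_{s_j}$. Let $\Pi_j$ be the orthogonal projection onto the $s_j$-dimensional space of stacked vectors $(\sqrt{r_{jk}}\,W_{jk}^{1/2}\beta/\sigma_{jk})_k$. The $j$th term of $T_O$ is $\|(I-\Pi_j)R_j^{1/2}(z_j+\mu_j)\|^2$. Thus
$$T_O=A_O-\sum_j\|\Pi_jR_j^{1/2}z_j\|^2+2\sum_j\xi_j+S_O,\tag{5}$$
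where
$$A_O=\sum_{j,k}r_{jk}v_{jk},\qquad \xi_j=\langle(I-\Pi_j)R_j^{1/2}\mu_j,\ R_j^{1/2}z_j\rangle,$$
$$S_O=\sum_jS_j,\qquad S_j=\|(I-\Pi_j)R_j^{1/2}\mu_j\|^2 .$$
Here $S_j=\min_\beta\sum_kr_{jk}(\beta_{jk}-\beta)^TW_{jk}(\beta_{jk}-\beta)/\sigma_{jk}^2$. By (2) and $\log(1+y)\le y$,
$$S_O\ge\tfrac34n\Delta_O\quad\text{on }\mathcal E.\tag{6}$$
Also, $S_O=0$ if the networks are identical under $O$.

**2. The term $A_O$ barely depends on $O$.** Drop the subscripts. Since $n=\nu+s$, we have the identity
$$rv=(u+v-n\log u)+(n\log\nu-\nu)+w,$$
where
$$w=(v-s)(x^{-1}-1)+s(x^{-1}-1+\log x)-\nu(x-1-\log x).$$
Now $u_{jk}+v_{jk}=\|\epsilon_{jk}\|^2$ and $\prod_ju_{jk}=\det W_k/\det\Sigma_k$. Hence
$$\sum_{j=1}^p(u_{jk}+v_{jk}-n\log u_{jk})=\mathrm{tr}(\Sigma_k^{-1}W_k)-n\log\det(\Sigma_k^{-1}W_k),$$
which does not depend on $O$. So $A_O-\sum_{j,k}w_{jk}$ is the same random variable for all orderings.

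Put $g=\sqrt v-\sqrt s$ and $h=\sqrt u-\sqrt\nu$. When $x\in[1/2,2]$,
$$|x-1|\le\min(1,\,3|h|/\sqrt\nu),\qquad |v-s|\le g^2+2\sqrt s\,|g|.\tag{7}$$
Since $s\le\nu$ and $n\le2\nu$, it follows that
$$|w|\le2|v-s||x-1|+Cn(x-1)^2\le C(g^2+h^2).$$

By (F2), the $Kp$ independent variables $w_{jk}1\{x_{jk}\in[1/2,2]\}$ are sub-exponential with an absolute constant. By Bernstein's inequality, their sum is within $C(\sqrt{Kpt}+t)$ of its mean, with probability at least $1-2e^{-t}$. That mean is the same for every ordering. Fix a reference ordering $O^*$. Then, on $\mathcal E$ and outside an event of probability $4e^{-t}$,
$$|A_O-A_{O^*}|\le C(\sqrt{Kpt}+t).\tag{8}$$

Inverse chi-squared moments give $E(rv)=s\nu/(\nu-2)$ and $\mathrm{Var}(rv)\le C(s+s^2/\nu)\le Cp$. By Chebyshev's inequality, with probability at least $1-\alpha/3$,
$$\Big|A_{O^*}-m-\sum_js_j\Big|\le Cp\sqrt{K/\alpha}.\tag{9}$$

**3. The cross term.** Let $\mathcal F_j$ be generated by the first $j-1$ columns of all samples and by $u_{j1},\dots,u_{jK}$. These sigma-fields increase with $j$, and $z_j$ is $\mathcal F_{j+1}$-measurable. Given $\mathcal F_j$, the vector $z_j$ is standard normal, while $R_j,\Pi_j,\mu_j$ are fixed.

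Let $\iota_j$ indicate that $x_{jk}\in[1/2,2]$ for all $k$. It is $\mathcal F_j$-measurable and equals 1 on $\mathcal E$. Given $\mathcal F_j$, the variable $\iota_j\xi_j$ is centered normal with variance at most $2S_j$. Hence $E\exp\{\sum_j(\pm\iota_j\xi_j/4-S_j/16)\}\le1$. On $\mathcal E$ and outside an event of probability $2e^{-t}$,
$$\Big|2\sum_j\xi_j\Big|\le S_O/2+8t.\tag{10}$$

**4. The projected term.** Put $f_j=\mathrm{tr}(\Pi_jR_j)$. When $\iota_j=1$, the matrix $R_j^{1/2}\Pi_jR_j^{1/2}$ has rank $s_j$ and norm at most 2. By (F3), outside an event of probability $2e^{-t}$,
$$\Big|\sum_j\iota_j\big(\|\Pi_jR_j^{1/2}z_j\|^2-f_j\big)\Big|\le C(p\sqrt t+t).\tag{11}$$

It remains to compare $f_j$ with $s_j$. Fix $j\ge2$, let $\bar G=\sum_kW_{jk}/\sigma_{jk}^2$, and put
$$G_k=\bar G^{-1/2}(W_{jk}/\sigma_{jk}^2)\bar G^{-1/2},\qquad \gamma_{jk}=\mathrm{tr}\,G_k .$$
Then $\sum_kG_k=I$ and $\sum_k\gamma_{jk}=s_j$. The $\gamma_{jk}$ are nonnegative and depend only on the earlier columns.

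Let $H=\sum_k(r_{jk}-1)G_k$ and $H_2=\sum_k(r_{jk}-1)^2G_k$. Then
$$f_j=\mathrm{tr}\{(I+H)^{-1}(I+2H+H_2)\}=s_j+\mathrm{tr}H+\mathrm{tr}\{(I+H)^{-1}(H_2-H^2)\}.$$
The matrix
$$H_2-H^2=\sum_k\{(r_{jk}-1)I-H\}\,G_k\,\{(r_{jk}-1)I-H\}$$
lies between $0$ and $H_2$. When $\iota_j=1$, we also have $I+H\succeq I/2$. Using $r-1=-(x-1)+(x-1)^2/x$ and (7), we obtain, when $\iota_j=1$,
$$\Big|f_j-s_j+\sum_k\gamma_{jk}(x_{jk}-1)\Big|\le C\sum_k\frac{\gamma_{jk}}{\nu_j}h_{jk}^2 .$$

Condition on the earlier columns. For $|y|\le1/4$, the log moment generating function of $\sum_k\gamma_{jk}(x_{jk}-1)$ is at most $2y^2s_j^2/\nu_j\le2y^2p$. So (F3) applies to its sum over $j$.

The weights $\gamma_{jk}/\nu_j$ sum to at most 1. Jensen's inequality and (F2) therefore bound the conditional mean of $\exp(c\sum_k\gamma_{jk}h_{jk}^2/\nu_j)$ by 2. It follows that $\sum_{j,k}\gamma_{jk}h_{jk}^2/\nu_j\le C(p+t)$ with probability at least $1-e^{-t}$. Thus, on $\mathcal E$ and outside an event of probability $3e^{-t}$,
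$$\Big|\sum_j(f_j-s_j)\Big|\le C(p\sqrt t+t).\tag{12}$$

**5. Conclusion.** Take $t=\log(33|\mathcal S|/\alpha)$, and apply a union bound over $O\in\mathcal S$ to (8) and (10)–(12). The event $\mathcal E$ and the bound (9) are needed only once. Note that $\log|\mathcal S|\le p^2$ and $p+K\le pK$. By (5), with probability at least $1-\alpha$,
$$|T_O-m-S_O|\le S_O/2+C_\alpha\lambda(\mathcal S)\qquad\text{for all }O\in\mathcal S.$$

Under $H_0(\mathcal S)$, some $S_O$ vanishes, so the test accepts on this event. If $n\Delta_{\mathcal S}\ge6C_\alpha\lambda(\mathcal S)$, then (6) gives $T_O-m\ge\frac54C_\alpha\lambda(\mathcal S)$ for all $O\in\mathcal S$, so the test rejects. □

## Appendix III. Proof of Theorem 2

### Hiding cycles in Gaussian noise

**Lemma 1.** *For all large $q$ there are two priors on matrices $\theta\in\{-1,0,1\}^{q\times q}$ with zero diagonal, with the following properties.*

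1. *Under the first prior, the support of $\theta$ is acyclic.*
2. *Under the second, $\mathrm{fas}(\theta\circ\theta)\ge cq^{3/2}/\sqrt{\log q}$ with probability $1-o(1)$.*
3. *Under both, every row and column has at most $\sqrt q$ nonzero entries, with probability $1-o(1)$.*
4. *If $G$ is an independent standard Gaussian matrix, the two laws of $Z=\theta+G$ are within $1/10$ in total variation.*

**Proof.** Put $L=\lceil\log_2q\rceil+1$ and $\zeta=(c_0L/q)^{1/2}$, where $c_0\le1/24$ is a small constant. Independently give each index $i$ a uniform layer $\ell_i\in\{1,\dots,L\}$ and a uniform sign $x_i$. Let $I_+$ be the set of indices with positive sign.

We define three models by declaring certain arcs $i\to j$ *eligible*.

- **Model 0.** The arc is eligible if $\ell_j=\ell_i+1$ and $x_i=x_j$. It is also eligible if $(\ell_i,\ell_j)=(L,1)$ and $(x_i,x_j)=(+,-)$.
- **Model 1.** The same, with $(+,-)$ replaced by $(+,+)$.
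- **Model 2.** As in Model 1, except that each arc between distinct indices of $I_+$ is eligible independently with probability $1/L$.

On eligible arcs, independently, $\theta_{ji}$ equals $1$ or $-1$ with probability $\zeta/2$ each, and $0$ otherwise. All other entries are zero. Let $P_0,P_1,P_2$ be the resulting laws of $Z$. The two priors of the lemma are Models 0 and 2.

An ineligible entry of $Z$ has the standard normal density $f_0$. An eligible entry has a density $f_1$ satisfying
$$\int\frac{(f_1-f_0)^2}{f_0}=\zeta^2(\cosh1-1)\le\zeta^2.\tag{13}$$
Write $f_a=(1-a)f_0+af_1$ for $0\le a\le1$.

**1. Properties 1–3.** In Model 0, list the positive indices by layer and then the negative indices by layer. Every eligible arc points forward, which proves property 1.

In Model 2, $|I_+|\ge q/3$ with probability $1-o(1)$. Given such an $I_+$ and any ordering, the number of nonzero backward arcs inside $I_+$ is binomial, with mean at least
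$$\frac{q^2\zeta}{20L}=\frac{\sqrt{c_0}\,q^{3/2}}{20\sqrt L}.$$
It falls below half its mean with probability at most $\exp(-cq^{3/2}/\sqrt L)=o(1/q!)$. A union bound over orderings gives property 2.

In each model, the number of nonzero entries in a given row or column is stochastically dominated by $\mathrm{Bin}(q,\zeta/L)$, whose mean is at most $\sqrt{q/L}$. Chernoff's bound gives property 3.

**2. Models 0 and 1 are close.** We use the following case of Theorem 2 of Polyanskiy and Wu (2020).

> Put independent uniform signs on the vertices of a finite graph. Let the edges carry conditionally independent observations, each drawn from a channel whose input is the pair of end signs and whose Kullback–Leibler contraction coefficient is at most $\eta$. For vertex sets $J,J'$, the conditional mutual information of $x_J$ and $x_{J'}$ given the observations is at most $\log2$ times the expected number of vertices of $J$ connected to $J'$, when each edge is retained independently with probability $\eta$.

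Condition on the layers. Take the graph of pairs with $\ell_j=\ell_i+1$, and let $Z'$ collect the corresponding entries $Z_{ji}$. Each channel depends on its input only through the bit $1\{x_i=x_j\}$.

The contraction coefficient is at most $\zeta^2$. Indeed, the functions $a\mapsto\mathrm{KL}(f_a\|f_b)$ and $a\mapsto\mathrm{KL}\{\mathrm{Ber}(a)\|\mathrm{Ber}(b)\}$ vanish at $a=b$, together with their first derivatives. The second derivative of the former is $\int(f_1-f_0)^2/f_a\le\zeta^2/(1-a)$, by (13). That of the latter is $1/\{a(1-a)\}$.

Let $J,J'$ be the first and last layers, and let $\mathcal I$ be the conditional mutual information of $x_J$ and $x_{J'}$ given $Z'$. A vertex of $J$ connected to $J'$ starts a retained self-avoiding path with $L-1$ edges. Averaging over the layers, a fixed sequence of $L$ distinct indices is such a path with probability at most $(2\zeta^2/L)^{L-1}$. Hence
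$$E_\ell\,\mathcal I\le q^L(2\zeta^2/L)^{L-1}=q(2c_0)^{L-1}\le1/q .$$

By Pinsker's inequality, the law of $(x_J,x_{J'},Z')$ is within $\sqrt{\mathcal I/2}$ of the law obtained by drawing $x_J$ and $x_{J'}$ independently from their conditional laws given $Z'$. The latter is invariant under $x_J\mapsto-x_J$, because $(x,Z')$ and $(-x,Z')$ have the same law. So the laws of $(x_J,x_{J'},Z')$ and $(-x_J,x_{J'},Z')$ are within $\sqrt{2\mathcal I}$.

In Model 1, the remaining entries of $Z$ are generated from $(x_J,x_{J'})$ and fresh randomness. Model 0 applies the same rule to $(-x_J,x_{J'})$. Averaging over the layers gives
$$\mathrm{TV}(P_0,P_1)\le\sqrt{2/q}.\tag{14}$$

**3. Models 1 and 2 are close.** This step is a truncated second moment calculation, of the kind used for block models by Banks et al. (2016).

Condition on the signs. The entries outside $I_+\times I_+$ have the same law in both models and are independent of those inside. Inside, the off-diagonal entries of Model 2 are independent with density $\bar f=f_{1/L}$. Given the layers, those of Model 1 are independent with densities $\bar f+g(\ell_i,\ell_j)(f_1-f_0)$, where
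$$g(a,b)=1\{b\equiv a+1 \bmod L\}-1/L.$$
By (13),
$$\chi:=\int(f_1-f_0)^2/\bar f\le2\zeta^2=2c_0L/q .$$

Let $\mathcal B$ be the event that each layer contains at most $2q/L$ indices of $I_+$. By Chernoff's bound, $P(\mathcal B)=1-o(1)$, uniformly in the signs. Let $\Lambda$ be the likelihood ratio of Model 1 to Model 2, with $1_{\mathcal B}$ inserted in the average over layers. Then $E_2\Lambda=P(\mathcal B)$.

Let $\ell'$ be an independent copy of $\ell$, and put $h_{ij}=g(\ell_i,\ell_j)g(\ell'_i,\ell'_j)$. With all indices ranging over $I_+$,
$$E_2\Lambda^2\le E\Big[1_{\mathcal B}\prod_{i\ne j}(1+\chi h_{ij})\Big]\le E\Big[1_{\mathcal B}\exp\Big(\chi\sum_{i\ne j}h_{ij}\Big)\Big].$$
The sum $\sum_{i\ne j}h_{ij}$ is the average of $4\sum_{i\in D,\,j\notin D}h_{ij}$ over all subsets $D\subseteq I_+$. By Jensen's inequality, it suffices to bound
$$E\Big[1_{\mathcal B}\exp\Big(4\chi\sum_{j\notin D}R(\ell_j,\ell_j')\Big)\Big],\qquad R(a,a')=\sum_{i\in D}g(\ell_i,a)g(\ell'_i,a'),\tag{15}$$
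for each fixed $D$.

Replace $\mathcal B$ by the larger event that each layer contains at most $2q/L$ indices of $D$. Condition on $(\ell_i,\ell_i')_{i\in D}$. On this event, $|R(a,a')|\le\sum_{i\in D}|g(\ell_i,a)|\le3q/L$, so $|4\chi R(a,a')|\le24c_0\le1$.

The variables $R(\ell_j,\ell'_j)$, $j\notin D$, are conditionally independent, with mean zero and variance $\|R\|_F^2/L^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, expression (15) is at most
$$E\exp(16\chi^2q\|R\|_F^2/L^2)\le E\exp(64c_0^2\|R\|_F^2/q).$$

The matrix $R$ is a sum of at most $q$ independent centered matrices of Frobenius norm at most 1. Thus $E\|R\|_F\le\sqrt q$, and the bounded differences inequality gives $P\{\|R\|_F\ge(1+y)\sqrt q\}\le e^{-y^2/2}$. For small $c_0$, it follows that $E_2\Lambda^2\le1+Cc_0^2$.

Conditionally on the signs, twice the total variation distance is therefore at most
$$P(\mathcal B^c)+\{E_2(\Lambda-1)^2\}^{1/2}\le Cc_0+o(1).$$
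Average over the signs, choose $c_0$ small, and add (14). This proves property 4. □

### From a noisy matrix to samples

The next lemma is a random-design form of the classical comparison of linear normal experiments (Hansen and Torgersen, 1974).

**Lemma 2.** *Let $h\ge q$ and $N=45h$. Let $\mathbf U$ be an $h\times q$ matrix with independent rows $N(0,v_iI)$, where the $v_i\le5$ are known. Let $\mathbf Y=\mathbf U\Theta^T+\mathbf G$, with $\mathbf G$ an independent standard Gaussian matrix. There is a randomized map, not depending on $\Theta$, that sends $Z=\sqrt N\Theta+G$ to a pair whose law is within $e^{-h/2}$ of the law of $(\mathbf U,\mathbf Y)$ in total variation.*

**Proof.** Draw $\mathbf U$ independently of $Z$. By (F1), $\|\mathbf U\|^2\le N$ with probability at least $1-e^{-h/2}$. In that case, draw a fresh standard Gaussian matrix $\mathbf G'$ and set
$$\mathbf Y=N^{-1/2}\mathbf UZ^T+(I-\mathbf U\mathbf U^T/N)^{1/2}\mathbf G'.$$
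Given $\mathbf U$, the columns of $\mathbf Y-\mathbf U\Theta^T$ are independent $N(0,I_h)$, as required. Otherwise set $\mathbf Y=0$. □

### Completion of the proof

We use two observations.

First, suppose two priors are supported on the null and the alternative, except with probabilities $\delta_0$ and $\delta_1$. Then the sum of the two maximal errors of any test is at least $1-\delta_0-\delta_1$ minus the total variation distance between the two mixture laws.

Second, $\Delta$ for $K$ populations is at least the sum of $\Delta$ over disjoint pairs of them. This holds because any two members of an identical family are identical.

Put $K'=\lfloor K/2\rfloor$ and $q=\lfloor p/2\rfloor$.

**Part (a).** In population $k$, let $U\sim N(0,I_q)$ and $V\mid U\sim N(\Theta_kU,I_q)$, with an extra independent node if $p$ is odd. Under the null, all $\Theta_k$ are zero, so $H_0(\mathcal S)$ holds for every $\mathcal S$.

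Under the alternative, $\Theta_k=0$ for $k>K'$. For $k\le K'$, the entries of $\Theta_k$ are independent and uniform on $\pm\sqrt{w/N}$, where $N=45n$ and $w=1/(4q\sqrt{K'})$. Then $\|\Theta_k\|_F\le1$, so all covariance eigenvalues lie in $[1/4,4]$.

Pair each perturbed population with an unperturbed one. For such a pair, $M=\Sigma_k$ is symmetric, with off-diagonal blocks $\Theta_k$ and $\Theta_k^T$. So $b_O(M\circ M)\ge\|\Theta_k\|_F^2$ for every $O$. By Proposition 1,
$$\Delta_{\mathcal S}\ge\Delta\ge cK'q^2w/N\ge cp\sqrt K/n .$$

For the observations $\sqrt N\Theta_k+G_k$, $k\le K'$, the chi-squared divergence of the alternative mixture from the null is
$$(\cosh w)^{K'q^2}-1\le e^{1/32}-1.$$
The total variation distance is thus below $1/10$. Apply Lemma 2 in each population. For the actual samples, the distance is at most $1/10+2K'e^{-n/2}\le1/5$. This proves (a).

**Part (b).** For bounded $p$, the claim follows from (a), so let $p$ be large. Put $N=45Kn$ and $\Theta=\theta/\sqrt N$, with $\theta$ drawn from either prior of Lemma 1. Let $K'$ populations be of type 2 in (3), and let the others be of type 1.

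By property 3, with probability $1-o(1)$ we have $\|\theta\|\le\sqrt q$, and hence $\|\Theta\|\le1$. On the same event, the common graph in (4) has in-degree at most $\sqrt q+1\le\sqrt p$.

By Proposition 2, the first prior gives identical networks. Under the second, with probability $1-o(1)$,
$$\Delta\ge cK'\,\frac{\mathrm{fas}(\theta\circ\theta)}N\ge\frac{c\,p^{3/2}}{n\sqrt{\log p}} .$$

Transform each observation of type $d$ into $\big(U/\sqrt{a_d},\ (V-a_dU)/\sqrt{a_d}\big)$. This transformation is known and invertible. By (4), the $Kn$ transformed observations have the form in Lemma 2, with $h=Kn$ and $v_i\in\{4,\,9/2\}$. The two mixture laws of the data are therefore within $1/10+2e^{-Kn/2}$ in total variation. Every test has total error at least $9/10-o(1)$, which proves (b). □

## Appendix IV. Proof of Theorem 3

Constants in this appendix may depend on $\kappa$. We use the algorithm of Even et al. (1998), which builds on Seymour (1995). Given nonnegative weights $N$, it finds in polynomial time an ordering $\hat O$ with $b_{\hat O}(N)\le a_p\,\mathrm{fas}(N)$, where $a_p=O(\log p\,\log\log p)$. We may take $a_p=C(\log p)^{3/2}$.

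**The test.** For sufficiently large constants $C_1,C_2,C_3$, chosen in that order, put
$$\tau=C_1\sqrt{(\log p)/n},\qquad\gamma=C_2\tau\sqrt{p/n},\qquad\omega=C_3\gamma p\log p .$$
Let $\psi$ truncate each entry of a matrix to $[-3\tau,3\tau]$.

1. Split each sample into two halves of size $h=\lfloor n/2\rfloor$. From the Gram matrices $W_1,W_2$ of the first halves, compute $\hat M=\frac{h-p-1}{h}W_2W_1^{-1}$. Compute $\hat M'$ likewise from the second halves.
2. Find an entrywise nonnegative matrix $Y$ with $\|Y-\psi(\hat M)\circ\psi(\hat M')\|\le2\gamma$. Accept if none is found.
3. Let $H_{ji}=\hat M_{ji}^2\,1\{|\hat M_{ji}|>\tau\}$. Run the approximation algorithm on $Y+H$, and reject if $b_{\hat O}(Y+H)>a_p\omega$.

Step 2 is a convex feasibility problem. The ellipsoid method solves it in polynomial time whenever it has a solution at the smaller tolerance $\gamma$. We show below that this holds with high probability.

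**1. A Lipschitz version of $\hat M$.** The inverse Wishart mean gives $E\hat M=M$. Write the first halves as $G_k\Sigma_k^{1/2}$, with $G_1,G_2$ standard Gaussian. Let $\mathcal G$ be the set on which all their singular values lie in $[\sqrt h/2,2\sqrt h]$. By (F1), $P(\mathcal G^c)\le4e^{-cn}$.

The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ shows that $(G_1,G_2)\mapsto\hat M$ is $C/\sqrt n$-Lipschitz on $\mathcal G$ in Frobenius norm. By Kirszbraun's theorem, it has an extension $F$ to the whole space with the same Lipschitz constant. Define $F'$ likewise from the second halves.

The fourth moments of $\|F\|_F$ and $\|\hat M\|_F$ are bounded by a polynomial in $n$. For $F$, this follows from the Lipschitz bound. For $\hat M$, use $\|\hat M\|_F\le\mathrm{tr}(W_2)\,\mathrm{tr}(W_1^{-1})$ and the fact that each diagonal entry of $(G_1^TG_1)^{-1}$ is the reciprocal of a $\chi^2_{h-p+1}$ variable. Since $F=\hat M$ on $\mathcal G$, the Cauchy–Schwarz inequality gives $\|EF-M\|_F\le Ce^{-cn}$.

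By (F2), for large $C_1$,
$$P\Big(\max_{i,j}|F_{ji}-M_{ji}|>\tau\Big)\le0.01,\qquad E(|F_{ji}-M_{ji}|-\tau)_+\le\frac C{p\sqrt n}.\tag{16}$$
Put $\mu=E\psi(F)$. If $|M_{ji}|\le2\tau$, then $|\psi(F)_{ji}-F_{ji}|\le(|F_{ji}-M_{ji}|-\tau)_+$. Consequently,
$$|\mu_{ji}-M_{ji}|\le\delta:=\frac C{p\sqrt n}\qquad\text{whenever }|M_{ji}|\le2\tau.\tag{17}$$

**2. An operator norm bound.** Let $N$ be a fixed matrix with entries in $[-3\tau,3\tau]$, and let $x,y$ be unit vectors. Since $\|N\circ xy^T\|_F\le3\tau$, the variable $x^T[\{\psi(F)-\mu\}\circ N]y$ is a centered $C\tau/\sqrt n$-Lipschitz function of $(G_1,G_2)$.

Apply (F2) over a pair of $1/4$-nets of the unit sphere, each of size at most $9^p$. For large $C_2$, this gives $\|\{\psi(F)-\mu\}\circ N\|\le\gamma/2$ with probability at least $0.99$. Now
$$\psi(F)\circ\psi(F')-\mu\circ\mu=\{\psi(F)-\mu\}\circ\psi(F')+\mu\circ\{\psi(F')-\mu\}.$$
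Apply the bound to both terms, conditioning on $F'$ for the first. Together with (16), we find that with probability at least $5/6$,
$$\|\psi(\hat M)\circ\psi(\hat M')-\mu\circ\mu\|\le\gamma,\qquad\max_{i,j}|\hat M_{ji}-M_{ji}|\le\tau .$$
Work on this event. The nonnegative matrix $\mu\circ\mu$ solves step 2 at tolerance $\gamma$. So a matrix $Y$ is found, and $\|Y-\mu\circ\mu\|\le3\gamma$.

**3. Backward weights.** Repeatedly halving an ordering partitions its backward arcs into rectangles $J\times J'$, arranged in $\lceil\log_2p\rceil$ levels. The entries of $Y-\mu\circ\mu$ in one rectangle sum to at most $3\gamma\sqrt{|J||J'|}\le\frac32\gamma(|J|+|J'|)$ in absolute value. Within a level, the index sets are disjoint. Also, $p^2\delta^2=C/n\le C\gamma p\log p$. Hence, for large $C_3$ and every $O$,
$$|b_O(Y)-b_O(\mu\circ\mu)|+p^2\delta^2\le\omega.\tag{18}$$

**4. Conclusion.** Suppose the networks are identical under $O$. By Proposition 1, the backward entries of $M$ vanish. At those entries, $H_{ji}=0$ and $|\mu_{ji}|\le\delta$. By (18), $\mathrm{fas}(Y+H)\le\omega$, so the test accepts.

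In general, every entry satisfies $\mu_{ji}^2+H_{ji}\ge M_{ji}^2/4-\delta^2$. When $|M_{ji}|\le2\tau$, this follows from (17). Otherwise it follows from $|\hat M_{ji}|\ge|M_{ji}|/2>\tau$. By (18) and Proposition 1,
$$b_{\hat O}(Y+H)\ge\tfrac14\mathrm{fas}(M\circ M)-\omega\ge c\Delta-\omega .$$
The test therefore rejects if $c\Delta>(a_p+1)\omega$. Since $(a_p+1)\omega\le Cp^{3/2}(\log p)^3/n$, the theorem follows. □
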